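\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\widehat{\alpha}}
\DeclareMathOperator{\im}{im}

\begin{document}

\begin{frontmatter}

\title{Observer Convergence for Interval-Detectable Switched DAEs:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tanwani and Trenn (2019) proposed an impulsive observer for regular switched linear differential-algebraic equations (DAEs) with a known switching signal, assuming uniform interval-detectability and local estimators of arbitrary relative accuracy. This note derives the error estimate from a single matrix identity and shows that one pseudoinverse can replace the backward recursion of the original design. Under the original hypotheses, and with the original constants, the error contracts at the reset times. The further claim that it also converges between the resets is false as stated, even with exact measurements. We prove this convergence in two forms. It holds for the unchanged observer if the transition matrices within the reset intervals are uniformly bounded. It holds with no additional assumption on the system if a suitable subsequence of the reset times and tighter estimation tolerances are used.
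\end{abstract}

\end{frontmatter}

\section{Introduction}

The state of a switched differential-algebraic equation (DAE) can jump and produce Dirac impulses, and it may be possible to estimate it only by combining the outputs of several modes. Observers of this kind were constructed by \citet{TSL13} for switched ordinary differential equations (ODEs) and by \citet{TT17} for determinable switched DAEs. \citet{TT19} weakened the requirement to \emph{uniform interval-detectability}: on each interval of a partition of the time axis, solutions with zero output have bounded overshoot and shrink by a fixed factor. Their observer is a copy of the system which is reset at the end of each interval. Their main result, Theorem~15,\footnote{Numbers of statements in \citep{TT19} refer to the arXiv version.} asserts that the estimation error tends to zero as $t\to\infty$ whenever the estimators for the individual modes meet an explicit tolerance.

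The original proof describes the unobservable space of each mode through the quasi-Weierstra\ss{} form, and combines the modes by a backward recursion involving several families of auxiliary matrices. It then analyzes an ideal correction by means of a virtual trajectory, and perturbs this correction. For the final step it refers to a construction which glues $\KL$-functions together.

The contribution of this note is a shorter argument. We stack the data of one interval into a single matrix, whose kernel is the unobservable space by definition. A pseudoinverse then provides the correction, and the error estimate is read off from one identity, equation~\eqref{eq:key}. The only DAE theory in this argument is existence and uniqueness of solutions. The same identity applies to the original correction term.

The observer structure, the orthogonal splitting of the initial error and the perturbation bound are due to \citet{TT19}. The other tools are classical: see \citet{Son98} for least-squares state reconstruction and for decreasing chains of unobservable subspaces, and \citet{MG95} for observers that invert a stacked window of outputs. Sampling at the reset times turns the problem into output injection for a time-varying discrete-time system, whose relation to detectability was studied by \citet{AM81}.

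The original theorem cannot be proved word for word, because its last step fails. Detectability restricts only solutions with zero output, and the estimation error is in general not one of them.

\begin{Example}\label{ex:main}
Let the $i$-th interval, $i=0,1,2,\ldots$, consist of the two modes
\[
\begin{array}{c|c}
\dot x_1=x_1,\quad \dot x_2=0,\quad y=x_1\quad &\quad \dot x_1=x_2,\quad \dot x_2=-x_2,\quad y=0\\[1ex]
\text{first, for time } i+1 & \text{then, for time } \ln 2 .
\end{array}
\]
A solution with zero output starts at some $(0,a)$ and moves to $(a/2,a/2)$ without overshoot. With exact measurements, the reset cancels precisely the effect of the first component of the initial error. An error $(1,1)$ at time zero therefore becomes $2^{-i}(1,1)$ at the start of the $i$-th interval. Inside that interval, however, its first component reaches $2^{-i}\exp(i+1)$, which tends to infinity.
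\end{Example}

Our result, Theorem~\ref{thm:main}, accordingly has two parts. Part~(a) keeps all the original hypotheses and constants. It gives contraction at the reset times, and convergence in continuous time under a growth condition on the transition matrices. Part~(b) recovers the full original conclusion for \emph{every} system satisfying the original assumptions. It uses the same observer and changes only two design parameters: some reset times may be omitted, and the tolerances are tightened. Selecting these reset times uses the whole switching signal, which, as in the original paper, is known in advance.

Sections~\ref{sec:prelim} and~\ref{sec:detect} fix the setting, and Section~\ref{sec:design} defines the observer. Section~\ref{sec:conv} contains the theorem and its proof. The counterexamples are verified in Section~\ref{sec:examples}. The Appendix checks that the original correction term is among those treated here.

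\section{Preliminaries}\label{sec:prelim}

\subsection{Switched DAEs}

The system is
\begin{equation}\label{eq:sys}
E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x+D_\sigma u,
\end{equation}
with state dimension $n$ and a known switching signal $\sigma$. The switching times satisfy $0=t_0<t_1<\cdots$ and $t_k\to\infty$, and the mode active on $[t_k,t_{k+1})$ carries the index $k$. Every mode is assumed regular, that is, $\det(sE_k-A_k)\not\equiv0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

\subsection{Solutions and transition matrices}

Signals are piecewise-smooth distributions, that is, sums of a piecewise-smooth function and a locally finite combination of Dirac impulses and their derivatives. They have one-sided values $x(t^\pm)$ and can be restricted to intervals. We use the following basic fact \citep{Tre09,Tre12}: for each input $u$, all $p<q$ and each $v\in\R^n$, system \eqref{eq:sys} has a solution on $[t_p,t_q)$ with $x(t_p^-)=v$, and this solution is unique on $[t_p,t_q)$.

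Solutions of the homogeneous system
\begin{equation}\label{eq:hom}
E_\sigma\dot e=A_\sigma e,\qquad y^e=C_\sigma e
\end{equation}
thus depend linearly on $v=e(t_p^-)$. This defines matrices $\Phi_p^k$ and $\Psi_p(t)$ by
\[
e(t_k^-)=\Phi_p^k v\quad(k\ge p),\qquad e(t^+)=\Psi_p(t)v\quad(t\ge t_p).
\]
The function $\Psi_p$ is piecewise smooth, hence bounded on bounded intervals. The \emph{unobservable space} $\cN_p^q$ is the subspace of those $v$ for which $y^e$, including its impulses, vanishes on $[t_p,t_q)$.

\section{Detectability notion}\label{sec:detect}

Given reset indices $0=p_0<p_1<\cdots$, put $q_i:=p_{i+1}$ and
\[
\cI_i:=[t_{p_i},t_{q_i}),\qquad \Phi_i:=\Phi_{p_i}^{q_i},\qquad \cN_i:=\cN_{p_i}^{q_i}.
\]

\begin{Assumption}[Uniform interval-detectability]\label{ass:det}
There are reset indices $(p_i)$ and constants $\alpha\in(0,1)$, $M\ge1$ such that
\begin{equation}\label{eq:det}
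|\Phi_i v|\le\alpha|v|\quad\text{and}\quad|\Psi_{p_i}(t)v|\le M|v|
\end{equation}
for all $i\ge0$, $v\in\cN_i$ and $t\in\cI_i$.
\end{Assumption}

\citet{TT19} formulate this assumption with $\KL$-functions\footnote{As usual, and as in the proof of their Proposition~8, these functions are continuous.} $\beta_i$ satisfying
\begin{equation}\label{eq:KL}
\begin{gathered}
|\Psi_{p_i}(t)v|\le\beta_i(|v|,t-t_{p_i})\qquad(v\in\cN_i,\ t\in\cI_i),\\
\beta_i(r,t_{q_i}-t_{p_i})\le\alpha r,\qquad\beta_i(r,0)\le Mr\qquad(r>0).
\end{gathered}
\end{equation}
Their formulation implies ours. The first inequality in \eqref{eq:det} follows by letting $t\nearrow t_{q_i}$, and the second holds because $\beta_i(r,\cdot)$ is decreasing.

\section{Observer design}\label{sec:design}

On $\cI_i$, the estimate $\widehat x$ equals a solution $\widehat x_i$ of \eqref{eq:sys} with the given input $u$; its output is denoted by $\widehat y$. The value $\widehat x_0(0^-)$ is arbitrary, and
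\begin{equation}\label{eq:reset}
\widehat x_{i+1}(t_{q_i}^-):=\widehat x_i(t_{q_i}^-)-\xi_i,
\end{equation}
with a correction $\xi_i$ defined below. On $\cI_i$, the error $e=\widehat x_i-x$ solves \eqref{eq:hom} with the known output $y^e=\widehat y-y$ and the initial value
\[
e_i:=\widehat x_i(t_{p_i}^-)-x(t_{p_i}^-).
\]

\subsection{Local data of each mode}

Let the columns of $Z_k$ be an orthonormal basis, possibly empty, of $(\cN_k^{k+1})^\perp$, and put $z_k:=Z_k^\top e(t_k^-)$. Then $z_k=0$ if and only if $y^e$ vanishes on $[t_k,t_{k+1})$. By linearity, this piece of the output determines $z_k$. The second hypothesis of \citet{TT19} is that $z_k$ can be approximated.

\begin{Assumption}[Local estimators]\label{ass:est}
For each $k$ and each tolerance $\eps_k>0$, an estimator is available which computes from $y^e$ on $[t_k,t_{k+1})$ a vector $\widehat z_k$ with
\begin{equation}\label{eq:est}
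|\widehat z_k-z_k|\le\eps_k|z_k|.
\end{equation}
\end{Assumption}

\subsection{Combining the local data in one step}

Stack the vectors $z_k$, $p_i\le k<q_i$, into $\bz_i$, and their estimates into $\widehat\bz_i$. Then
\[
\bz_i=H_ie_i,\qquad
H_i:=\begin{bmatrix}Z_{p_i}^\top\\ Z_{p_i+1}^\top\Phi_{p_i}^{p_i+1}\\ \vdots\\ Z_{q_i-1}^\top\Phi_{p_i}^{q_i-1}\end{bmatrix}.
\]
The output vanishes on $\cI_i$ exactly when it vanishes during each mode of $\cI_i$, so $\ker H_i=\cN_i$. Let $P_i$ be the orthogonal projector onto $\cN_i$. Choose any matrix $G_i$ with
\begin{equation}\label{eq:G}
G_iH_i=I-P_i,
\end{equation}
and define the correction by
\begin{equation}\label{eq:xi}
\boxed{\xi_i:=\Phi_iG_i\widehat\bz_i.}
\end{equation}
One such matrix is the Moore--Penrose inverse $G_i=H_i^\dagger$, since $H^\dagger H$ is the orthogonal projector onto $(\ker H)^\perp$ for every matrix $H$ \citep{Pen55}. Another is the recursively constructed matrix $\cO_{p_i}^{q_i-1}$ of \citet{TT19}, as checked in the Appendix; with this choice \eqref{eq:reset} and \eqref{eq:xi} are exactly their observer. If $H_i$ has no rows, then $\xi_i=0$ and we set $\|H_i\|=0$.

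\section{Error bounds and asymptotic convergence}\label{sec:conv}

Define the finite numbers
\[
c_i:=\|\Phi_iG_i\|\,\|H_i\|,\qquad
\eps_i^{\max}:=\max_{p_i\le k<q_i}\eps_k,\qquad
\gamma_i:=\max\Big\{1,\ \sup_{t\in\cI_i}\|\Psi_{p_i}(t)\|\Big\}.
\]
For $G_i=\cO_{p_i}^{q_i-1}$, the constant $c_i$ and condition \eqref{eq:tol} below are those of the original theorem.

\begin{Theorem}\label{thm:main}
Let the regular switched DAE \eqref{eq:sys} satisfy Assumptions~\ref{ass:det} and~\ref{ass:est}, let $\ha\in(\alpha,1)$, and consider the observer \eqref{eq:reset}, \eqref{eq:xi} with any matrices $G_i$ satisfying \eqref{eq:G}.
\begin{enumerate}
\item[(a)] If the tolerances satisfy
\begin{equation}\label{eq:tol}
c_i\eps_i^{\max}\le\ha-\alpha\qquad(i\ge0),
\end{equation}
then $|e_{i+1}|\le\ha|e_i|$ and
\[
|\widehat x(t^+)-x(t^+)|\le\gamma_i\ha^{\,i}|e_0|\qquad(t\in\cI_i,\ i\ge0).
\]
In particular, $\widehat x(t^+)-x(t^+)\to0$ as $t\to\infty$ provided that $\gamma_i\ha^{\,i}\to0$.

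\item[(b)] After passing to a subsequence of the reset indices, Assumption~\ref{ass:det} holds with the same $\alpha$ and $M$, and in addition
\begin{equation}\label{eq:inv}
\Phi_i\cN_i\subseteq\cN_{i+1}\qquad(i\ge0).
\end{equation}
Form the observer for any reset indices with these properties, and choose the tolerances so that
\begin{equation}\label{eq:tol2}
\gamma_{i+1}c_i\eps_i^{\max}\le\ha-\alpha\qquad(i\ge0).
\end{equation}
Then
\[
|\widehat x(t^+)-x(t^+)|\le M\ha^{\,i}|e_0|\qquad(t\in\cI_i,\ i\ge1),
\]
and hence $\widehat x(t^+)-x(t^+)\to0$ as $t\to\infty$.
\end{enumerate}
\end{Theorem}

Neither $c_i$ nor $\gamma_{i+1}$ depends on the tolerances, so \eqref{eq:tol} and \eqref{eq:tol2} can always be met.

\begin{proof}
(a) By \eqref{eq:G} we have $e_i=P_ie_i+G_i\bz_i$. Inserting this into $e_{i+1}=\Phi_ie_i-\xi_i$ gives
\begin{equation}\label{eq:key}
\boxed{e_{i+1}=\Phi_iP_ie_i+r_i,\qquad r_i:=\Phi_iG_i(\bz_i-\widehat\bz_i).}
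\end{equation}
By \eqref{eq:det}, $|\Phi_iP_ie_i|\le\alpha|P_ie_i|\le\alpha|e_i|$. Summing the squares of \eqref{eq:est} gives $|\bz_i-\widehat\bz_i|\le\eps_i^{\max}|H_ie_i|$, so $|r_i|\le c_i\eps_i^{\max}|e_i|$. Thus \eqref{eq:tol} yields $|e_{i+1}|\le\ha|e_i|$. The bound on $\cI_i$ follows from $e(t^+)=\Psi_{p_i}(t)e_i$.

(b) Keep the index $p_0=0$. Once an index $p$ has been kept, consider the subspaces $\cN_p^{p_j}$ with $p_j>p$. They decrease with $j$, so they are constant from some $j$ on. Keep this $p_j$ as the next index, and continue.

Each new interval is a union of finitely many consecutive old ones. Along a solution with zero output, each of these multiplies the norm by at most $\alpha<1$, with overshoot at most $M$. Hence \eqref{eq:det} remains valid. By the choice of the indices, an output of \eqref{eq:hom} that vanishes on one new interval vanishes from then on. This gives \eqref{eq:inv}.

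Since $\gamma_{i+1}\ge1$, condition \eqref{eq:tol2} implies \eqref{eq:tol}, so $|e_i|\le\ha^{\,i}|e_0|$ by (a). By \eqref{eq:inv}, the term $\Phi_iP_ie_i$ in \eqref{eq:key} lies in $\cN_{i+1}$. Applying $\Psi_{p_{i+1}}(t)$ to \eqref{eq:key} therefore gives, for $t\in\cI_{i+1}$,
\[
|e(t^+)|\le M\alpha|e_i|+\gamma_{i+1}|r_i|\le(M\alpha+\ha-\alpha)|e_i|\le M\ha^{\,i+1}|e_0|.\qedhere
\]
\end{proof}

\begin{Remark}[When the original design converges]
Suppose that only finitely many different pairs $(E_k,A_k)$ occur, and that the lengths of the intervals $\cI_i$ and the numbers $q_i-p_i$ are bounded. Then $\Psi_{p_i}(t)$, $t\in\cI_i$, is a product of boundedly many single-mode transition matrices from a bounded set. So $(\gamma_i)$ is bounded, and part~(a) gives convergence with the original reset times and tolerances. This covers both periodic examples simulated by \citet{TT19}.
\end{Remark}

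\begin{Remark}[$\KL$-estimates]
For exact data, \eqref{eq:key} reads $e_{i+1}=\Phi_iP_ie_i$. Under \eqref{eq:KL} this gives $|e_{i+1}|\le\beta_i(|e_i|,t_{q_i}-t_{p_i})$, which is the estimate of Theorem~13 in \citep{TT19}. In part~(b), let $\theta$ be the piecewise linear function with $\theta(t_{p_i})=i$. Then
\[
|e(t^+)|\le\max\{M,\gamma_0\}\,\ha^{\,\theta(t)-1}|e_0|\qquad(t\ge0),
\]
which is the $\KL$-bound required in their definition of an observer.
\end{Remark}

\begin{Remark}[Choice of $G_i$]
Any $G_i$ satisfying \eqref{eq:G} has $G_iH_iH_i^\dagger=H_i^\dagger H_iH_i^\dagger=H_i^\dagger$. Since $H_iH_i^\dagger$ is an orthogonal projector, $\|\Phi_iH_i^\dagger\|\le\|\Phi_iG_i\|$. The pseudoinverse therefore minimizes $c_i$, and it admits every tolerance that the original recursion admits. The quasi-Weierstra\ss{} form remains useful for computing $Z_k$ and $\Phi_p^k$ and for building the estimators of Assumption~\ref{ass:est}.
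\end{Remark}

\section{Counterexamples}\label{sec:examples}

Both examples are switched ODEs with two distinct modes, no input and $p_i=2i$. They satisfy all hypotheses of the original theorem, including \eqref{eq:KL}. In each of them \eqref{eq:G} has only one solution, so the observer is the original one.

\begin{Example}[Example~\ref{ex:main} revisited]
Here $\cN_i=\{0\}\times\R$, $H_i=[1\ \ 0]$ and $G_i=H_i^\top$. Let $s$ be the time elapsed in $\cI_i$, and put
\[
w:=\exp(i+1-s),\qquad\beta_i(r,s):=\frac52\,\frac{w}{1+w}\,r.
\]
This is a $\KL$-function which satisfies the second line of \eqref{eq:KL} with $\alpha=5/6$ and $M=5/2$, because $w=1/2$ at the end of $\cI_i$.

For the first line, it suffices to consider the solution starting at $(0,1)$. During the first mode it is constant, while $w\ge1$ and so $\beta_i(1,s)\ge5/4$. During the second mode it equals $(1-w,w)$ with $w\in[1/2,1]$. Its norm is convex in $w$ and $\beta_i(1,s)$ is concave in $w$, so only the endpoints have to be compared: $1/\sqrt2\le5/6$ and $1\le5/4$.

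The second mode provides no data. For the first, take the exact estimator $\widehat z_{2i}=y^e(t_{2i}^+)$, which meets every tolerance. For $e_0=(1,1)$, identity \eqref{eq:key} gives $e_i=2^{-i}(1,1)$, and therefore
\[
|e(t_{2i+1}^+)|\ge2^{-i}\exp(i+1)\to\infty.
\]
With these reset times, no choice of tolerances guarantees convergence. In particular, \eqref{eq:inv} cannot be dropped from Theorem~\ref{thm:main}(b). Merging the intervals in pairs makes all unobservable spaces trivial, and then part~(b) applies.
\end{Example}

\begin{Example}
Let $n=1$, and let $\cI_i$ consist of the mode $\dot x=x$, $y=x$, followed by the mode $\dot x=-x$, $y=0$, each active for time $i+1$. Then $\cN_i=\{0\}$, so \eqref{eq:inv} holds. Condition \eqref{eq:KL} holds with $\beta_i(r,s)=4^{-s/(2i+2)}r$, $\alpha=1/4$ and $M=1$. Moreover, $\Phi_i=H_i=G_i=c_i=1$.

The estimates $\widehat z_k=z_k/2$ satisfy \eqref{eq:est} and \eqref{eq:tol} with $\eps_k=1/2$ and $\ha=3/4$. For $e_0=1$ they give $e_i=2^{-i}$, and again $e(t_{2i+1}^+)=2^{-i}\exp(i+1)\to\infty$. Hence \eqref{eq:tol2} cannot be replaced by \eqref{eq:tol} in Theorem~\ref{thm:main}(b).
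\end{Example}

\section{Conclusion}

Identity \eqref{eq:key} writes the error after a reset as the end point of a zero-output solution plus a small remainder. Under uniform interval-detectability and the original tolerances, this gives contraction at the reset times at once. Convergence between the resets needs more, and the same identity supplies it, either from a growth bound on the transition matrices or from a suitable choice of reset times and tolerances. The second route applies to every system covered by the assumptions of \citet{TT19}.

\appendix

\section{The original correction term}

We check that the matrix $\cO_p^{q-1}$ of \citet{TT19} satisfies \eqref{eq:G}, where $p=p_i$ and $q=q_i$. The calculation condenses the one in their Appendix~B.2. It serves only to identify their observer as a special case, and is not needed when $G_i=H_i^\dagger$.

Their definition uses the standard factorization $\Phi_k^{k+1}=F_k\Pi_k$, where $\Pi_k$ is the consistency projector of mode $k$ and $F_k$ is a matrix exponential, hence invertible \citep{Tre12}. Let the columns of $V_k$ be an orthonormal basis of $(\cN_k^q)^\perp$, with $V_{q-1}=Z_{q-1}$. For $p\le k\le q-2$, choose $\Theta_k$ and $U_k$ such that
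\[
\im\Theta_k=(F_k^{-1}\cN_{k+1}^q)^\perp,\qquad V_k=[Z_k,\ \Pi_k^\top\Theta_k]\,U_k.
\]
Such a $U_k$ exists because the kernel of $[Z_k,\ \Pi_k^\top\Theta_k]^\top$ consists of the $v\in\cN_k^{k+1}$ with $\Phi_k^{k+1}v\in\cN_{k+1}^q$, and thus equals $\cN_k^q$. The matrix is defined by $\cO_p^{q-1}\bz_i:=V_p\mu_p$, where
\[
\mu_{q-1}:=z_{q-1},\qquad
\mu_k:=U_k^\top\begin{pmatrix}z_k\\ \Theta_k^\top F_k^{-1}V_{k+1}\mu_{k+1}\end{pmatrix}.
\]

We claim that $\mu_k=V_k^\top e(t_k^-)$ along every solution of \eqref{eq:hom} on $\cI_i$. This is clear for $k=q-1$. Suppose it holds for $k+1$. The matrix $\Theta_k^\top F_k^{-1}$ annihilates $\cN_{k+1}^q$, so it is unchanged by right multiplication with $V_{k+1}V_{k+1}^\top$. The lower block above therefore equals
\[
\Theta_k^\top F_k^{-1}e(t_{k+1}^-)=\Theta_k^\top\Pi_ke(t_k^-),
\]
and the claim for $k$ follows from the choice of $U_k$. For $k=p$ we obtain $\cO_p^{q-1}H_ie_i=V_pV_p^\top e_i=(I-P_i)e_i$ for every $e_i\in\R^n$, which is \eqref{eq:G}.

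\end{document}
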